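\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CB}{C^{\mathrm{Bayes}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Random-projection nearest neighbour ensembles under sufficient dimension reduction: one neighbour or infinitely many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random-projection ensemble classifier takes a vote over $B_1$ projections from $\R^p$ to $\R^d$, each the best of $B_2$ random candidates. Its existing risk bounds control the vote through a single voter. We show that the vote can succeed when every voter fails, and determine when the method is consistent with $k$-nearest neighbour voters and leave-one-out selection. Fix $d<p$, let $k=o(n/\log n)$, and consider all distributions whose features have a density and whose labels depend on the features through a $d$-dimensional projection. Up to splitting into subsequences, the ensemble is consistent for all of them if and only if $B_2\to\infty$ and either $k\to\infty$, or else $k=1$, $B_1\to\infty$ and $B_2=o(n^{p-d})$. Every fixed $k\geq2$ fails for some such distribution, whatever the voting threshold. In the regime with $k=1$, the proportion of votes interpolates the labels and estimates the class probability consistently. For standard Gaussian features we also give a finite-sample bound. Suppose that the class probability is an $s$-H\"older function of $r$ directions, with $s\leq1$ and $2s<r\leq d\leq r+2s$, and that $p$ lies between a logarithm and an explicit power of $n$. Then, for suitable $B_1$ and $B_2$, the vote attains the $r$-dimensional minimax rate up to a logarithmic factor. The value of $B_2$ used is superexponential in $p$.
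\end{abstract}

\section{Introduction}

Many classifiers are built by perturbing the training data at random, applying a simple rule to each perturbed copy and letting the results vote. A basic question about such a scheme is what the vote achieves that one voter cannot. For bagging \citep{Breiman96}, nearest neighbour rules provide a clear answer. The $1$-nearest neighbour classifier is inconsistent in general \citep{Cover67}, and the classical remedy is to use $k$ neighbours, with $k\to\infty$ and $k/n\to0$ \citep{Stone77}. Yet a vote of $1$-nearest neighbour rules on resamples of size $m$ is consistent when $m\to\infty$ and $m/n\to0$ \citep{Hall05,Biau08}, and the corresponding regression estimate can attain optimal rates \citep{Biau10}.

For high-dimensional problems, \citet{CS17} proposed to perturb the data by projection. They draw $B_1$ groups of $B_2$ random projections from $\R^p$ to $\R^d$, keep the member of each group with the best estimated error, and let the $B_1$ resulting classifiers vote. The same design has since been used for variable selection \citep{Tian21} and for dimension reduction \citep{Zhou24}. The bounds of \citet{CS17} on the excess risk all pass through their Theorem~2, which says that the excess risk of the vote is at most a multiple of that of one voter. Such bounds cannot show any gain from voting. In their reply to the discussion of that paper, the authors argue from simulations that aggregation does improve on a single well-chosen projection. They also report that the proportion of votes is a poor estimate of the class probability, and ask for conditions under which their method can estimate it.

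In this paper we address both points for the $k$-nearest neighbour version of their classifier, without modifying the method. We work under sufficient dimension reduction: the label depends on the features only through an unknown $d$-dimensional projection. Our results fall into three parts.

First, suppose that $p$ is fixed, the features have a density and $k=1$. If $B_1,B_2\to\infty$ with $B_2=o(n^{p-d})$, then the proportion of votes converges to the class probability, although the best of all $B_1B_2$ projected classifiers is in general inconsistent. The errors left by the selection step are what make this work. Each selected projection lets in a little of the irrelevant variation in the features, so different voters consult different neighbours. The group size $B_2$ is therefore a smoothing parameter.

Second, in the same setting and for $k=o(n/\log n)$, we give a necessary and sufficient condition on $(k,B_1,B_2)$ for consistency over the whole model. Apart from the expected regime in which $k,B_2\to\infty$, the regime above is the only one. In particular, the threshold $n^{p-d}$ is sharp, and no fixed $k\geq2$ will do.

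Third, for standard Gaussian features and a H\"older class probability, we prove a finite-sample bound in which $p$ may grow with $n$. In the range described in Corollary~\ref{cor:rate}, it matches the minimax rate up to a logarithmic factor. That rate is governed by the number of relevant directions, even when $d$ is slightly larger.

Voting over nearest neighbour rules on random subsets of the features goes back to \citet{Ho98} and \citet{Bay99}. For linear discriminants, and without selection, \citet{Durrant15} showed that averaging over random projections has a regularising effect. The use of first nearest neighbours to measure the information in a set of features is due to, among others, \citet{Devroye18} and \citet{Azadkia21}. Since the ensemble with $k=1$ fits every training label, our results also relate to work on interpolation. Singular kernels give interpolating estimators that are consistent \citep{Devroye98} or rate optimal \citep{Belkin19}. \citet{Wyner17} suggested that ensembles of interpolating classifiers succeed through self-averaging, and \citet{Wang22} constructed a consistent interpolating ensemble from weighted random partitions of the sphere. In our setting no kernel or weights are specified: the relevant subspace and the bandwidth both come from the selection step.

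Section~\ref{sec:generic} defines the classifier and gives a general bound. Consistency is studied in Section~\ref{sec:consistency} and rates of convergence in Section~\ref{sec:rates}. Section~\ref{sec:practical} concerns computational cost and tuning, and Section~\ref{sec:discussion} lists open problems. All proofs are in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_{\mathrm{F}}$ for the Euclidean, operator and Frobenius norms, and $e_j$ for the $j$th standard basis vector. The notation $a\lesssim b$ means that $a$ is at most a constant multiple of $b$; we say in each result what the constant may depend on.

\section{The random projection nearest neighbour ensemble}
\label{sec:generic}

Let $W=(X,Y)$ and $W_i=(X_i,Y_i)$, for $i=1,\ldots,n$, be independent pairs in $\R^p\times\{0,1\}$ with distribution $P$, where $n\geq2$. Write $P_X$ for the distribution of $X$ and $\eta(x):=\Prob(Y=1\mid X=x)$. The test error of a classifier $C$ is $R(C):=\int\ind_{\{C(x)\neq y\}}\,dP(x,y)$, and $\CB:=\ind_{\{\eta\geq1/2\}}$. If $C=\ind_{\{\hat\eta\geq1/2\}}$, then
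\begin{equation}
\label{eq:excess}
R(C)-R(\CB)=\int|2\eta-1|\,\ind_{\{C\neq\CB\}}\,dP_X\leq2\int|\hat\eta-\eta|\,dP_X
\end{equation}
\citep[Theorem~2.2]{DGL96}. We impose the following throughout.
\begin{description}
\item \textit{Assumption 1.} $P_X$ has a Lebesgue density.
\end{description}

Fix $1\leq d<p$ and let $\cA:=\{A\in\R^{d\times p}:AA^T=I_d\}$. For $A\in\cA$ and $x\in\R^p$, let $W^A_{(j)}(x)=(X^A_{(j)}(x),Y^A_{(j)}(x))$ be the training pair with the $j$th smallest value of $\|A(X_i-x)\|$. We omit the argument when it is $X$. Ties may be broken by index, and for each $A$ they have probability zero. For $1\leq k<n$, put
\[
S_n^A(x):=\frac1k\sum_{j=1}^kY^A_{(j)}(x),\qquad C_n^A(x):=\ind_{\{S_n^A(x)\geq1/2\}},
\]
and let $R_n^A$ be the leave-one-out estimate of $R(C_n^A)$.

Let $\bA_{b_1,b_2}$, for $b_1\leq B_1$ and $b_2\leq B_2$, be independent draws from Haar measure on $\cA$, independent of the data. Let $\bA_{b_1}$ be the first of $\bA_{b_1,1},\ldots,\bA_{b_1,B_2}$ at which $R_n^A$ is smallest. The proportion of votes, and the ensemble classifier with threshold $\alpha\in(0,1)$, are
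\[
\nu_n(x):=\frac1{B_1}\sum_{b_1=1}^{B_1}C_n^{\bA_{b_1}}(x),\qquad C^{\mathrm{RP}}_{n,\alpha}(x):=\ind_{\{\nu_n(x)\geq\alpha\}}.
\]
This is the classifier of \citet[Section~4.3]{CS17}. We use $\mathbf{P}$ and $\mathbf{E}$ for probability and expectation over the projections alone. Given the data, $\bA_1,\bA_2,\ldots$ are independent and identically distributed, and
\begin{equation}
\label{eq:density}
\mathbf{P}(\bA_1\in E)\leq B_2\,\mathbf{P}(\bA_{1,1}\in E)\qquad\text{for every Borel set }E\subseteq\cA.
\end{equation}
If $B_1=1$, we define $\bA_2$ by drawing a further group.

When $k=1$, the ensemble is governed by two deterministic functions of the projections:
\[
D_n(A):=\E\bigl[\{\eta(X^A_{(1)})-\eta(X)\}^2\bigr],\qquad Q_n(A,A'):=\Prob\bigl(X^A_{(1)}=X^{A'}_{(1)}\bigr).
\]
The first measures how far a neighbour's class probability is from that of the test point. The second is the probability that two projections choose the same neighbour. Set $\epsilon_n:=(p\log^3n/n)^{1/2}$.

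\begin{proposition}
\label{prop:generic}
Suppose that assumption~1 holds and $k=1$. Then, for all $B_1$ and $B_2$,
\[
\E\int(\nu_n-\eta)^2\,dP_X\leq2\,\E D_n(\bA_1)+\frac12\,\E Q_n(\bA_1,\bA_2)+\frac1{4B_1}+c_d\,\epsilon_n,
\]
where $c_d$ depends only on $d$.
\end{proposition}

The first term asks for the selected projections to be accurate, and the second for them to differ from one another. We will see that both can hold at once.

\section{Conditions for consistency}
\label{sec:consistency}

In this section $p$, $d$ and $P$ are fixed, while $k$, $B_1$ and $B_2$ are deterministic sequences indexed by $n$. The sufficient dimension reduction condition is as follows.
\begin{description}
\item \textit{Assumption 2.} There exist $A^*\in\cA$ and a measurable function $g$ such that $\eta(x)=g(A^*x)$.
\end{description}
Let $\mathcal{P}$ be the class of distributions satisfying assumptions~1 and~2. No smoothness or moment conditions are imposed, and the row space of $A^*$ need not be unique.

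\subsection{One neighbour}

\begin{theorem}
\label{thm:one}
Let $P\in\mathcal{P}$ and $k=1$. If $B_1\to\infty$, $B_2\to\infty$ and $B_2=o(n^{p-d})$, then
\[
\E\int(\nu_n-\eta)^2\,dP_X\to0\qquad\text{and}\qquad\E R(C^{\mathrm{RP}}_{n,1/2})\to R(\CB),
\]
whereas
\begin{equation}
\label{eq:members}
\E\min_{b_1,b_2}R\bigl(C_n^{\bA_{b_1,b_2}}\bigr)\to2\,\E[\eta(X)\{1-\eta(X)\}].
\end{equation}
\end{theorem}

The limit in~\eqref{eq:members} exceeds the Bayes risk unless $\eta(X)\in\{0,1/2,1\}$ almost surely. Outside that case, the vote beats an oracle that picks the best single projection. Note also that $\nu_n(X_i)=Y_i$ for every $i$, almost surely.

Here is a heuristic explanation of the threshold. The $d$-dimensional subspaces of $\R^p$ form a manifold of dimension $d(p-d)$, so the best of $B_2$ candidates misses $A^*$ by an angle of about $h=B_2^{-1/\{d(p-d)\}}$. Tilting the projection by $h$ moves the projected points by about $h$ relative to one another. The vote is then shared among roughly $nh^d=nB_2^{-1/(p-d)}$ training points, and this number must diverge if the noise in their labels is to average out.

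\subsection{A necessary and sufficient condition}

Define
\[
N_n:=\begin{cases}\min\bigl(B_1,\;nB_2^{-1/(p-d)}\bigr)&\text{if }k=1,\\ k&\text{if }k\geq2.\end{cases}
\]

\begin{theorem}
\label{thm:iff}
Fix $1\leq d<p$ and suppose that $k=o(n/\log n)$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\E R(C^{\mathrm{RP}}_{n,1/2})\to R(\CB)$ for every $P\in\mathcal{P}$.
\item[(b)] $\E\inf_{\alpha\in(0,1)}R(C^{\mathrm{RP}}_{n,\alpha})\to R(\CB)$ for every $P\in\mathcal{P}$.
\item[(c)] $B_2\to\infty$ and $N_n\to\infty$.
\end{enumerate}
\end{theorem}

By (b), no data-driven voting threshold can repair a failure of (c). All of the counterexamples in the proof have standard Gaussian features.

The special status of $k=1$ comes from the selection step. Let $\eta^A(z):=\Prob(Y=1\mid AX=z)$, and put
\[
q_k(t):=\Prob\{\mathrm{Bin}(k,t)\geq k/2\},\qquad\psi_k(t):=t+(1-2t)q_k(t),\qquad\Psi_k(A):=\E\psi_k(\eta^A(AX)).
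\]
For fixed $k$, the leave-one-out error estimates $\Psi_k(A)$. It is classical that a criterion of this form cannot be reduced by discarding information if the function involved is concave \citep[Chapter~3]{DGL96}. The function $\psi_1(t)=2t(1-t)$ is strictly concave, and indeed
\begin{equation}
\label{eq:Psi1}
\Psi_1(A)=2\,\E[\eta(X)\{1-\eta(X)\}]+2V(A),\qquad V(A):=\E\bigl[\{\eta(X)-\eta^A(AX)\}^2\bigr].
\end{equation}
The limit $\min(t,1-t)$ of $\psi_k(t)$ as $k\to\infty$ is also concave. However, $\psi_k$ is not concave for any $k\geq2$. The selection step may then strictly prefer a projection that blurs the signal, and the vote need not recover what has been lost.

\section{Rates of convergence in growing dimension}
\label{sec:rates}

We now allow $p$ to depend on $n$, under a stronger assumption.
\begin{description}
\item \textit{Assumption 3.} $X\sim N_p(0,I_p)$ and $\eta(x)=g(A^*x)$, where $A^*\in\R^{r\times p}$ has orthonormal rows and $1\leq r\leq d$. Moreover, $|g(z)-g(z')|\leq L\|z-z'\|^s$ for all $z,z'\in\R^r$, where $s\in(0,1]$ and $2s<d$.
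\end{description}

\begin{theorem}
\label{thm:rate}
Suppose that assumption~3 holds, $p>2d$ and $k=1$. Then, for all $B_1$ and $B_2$,
\[
\E\int(\nu_n-\eta)^2\,dP_X\lesssim B_2^{-\frac{2s}{r(p-d)}}+\frac{(\log n)^{d/2}}{n}\,B_2^{\frac1{p-2d}}+n^{-2s/d}+\Bigl(\frac{p\log^3n}{n}\Bigr)^{1/2}+\frac1{B_1},
\]
with a constant depending only on $d$, $s$ and $L$.
\end{theorem}

The first two terms play the roles of squared bias and variance. The third reflects the distance to a nearest neighbour in $\R^d$, and the fourth is the price of selecting projections on the training data. With $B_1=n$ and $B_2=\lceil n^{(p-2d)/2}\rceil$, the bound tends to zero whenever $p=o(n/\log^3n)$. Balancing the first two terms gives the following.

\begin{corollary}
\label{cor:rate}
Suppose that assumption~3 holds, $k=1$, and
\[
2s<r\leq d\leq r+2s,\qquad 2d+\log n\leq p\leq n^{\frac{r-2s}{r+2s}}/\log^3n.
\]
If $B_1\geq n$ and $B_2=\lceil n^{r(p-d)/(2s+r)}\rceil$, then, with constants depending only on $d$, $s$ and $L$,
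\[
\E\int(\nu_n-\eta)^2\,dP_X\lesssim(\log n)^{d/2}n^{-\frac{2s}{2s+r}},\qquad
\E R(C^{\mathrm{RP}}_{n,1/2})-R(\CB)\lesssim(\log n)^{d/4}n^{-\frac{s}{2s+r}}.
\]
\end{corollary}

Apart from the logarithms, these are the minimax rates for $s$-H\"older regression and classification in $r$ dimensions \citep{Stone82,Yang99}. They could not be improved even if $A^*$ were known.

\section{Practical considerations}
\label{sec:practical}

\subsection{Computational cost}

The group size in Corollary~\ref{cor:rate} is far beyond practical reach, so the result describes the statistical behaviour of the method and does not give an efficient algorithm. Superexponential growth is in fact unavoidable if $\nu_n$ is to estimate $\eta$.

\begin{proposition}
\label{prop:cost}
Fix $d$, let $k=1$, and suppose that assumption~3 holds with $r=1$ and a fixed non-constant $g$. Let $p\to\infty$ with $p=o(n/\log^3n)$. If $\E\int(\nu_n-\eta)^2\,dP_X\to0$, then $p^{-1}\log B_2\to\infty$.
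\end{proposition}

\subsection{Choice of $B_2$ and $d$}

\citet{CS17} regard overfitting of the error estimate as the statistical cost of a large $B_2$. Theorem~\ref{thm:iff} exhibits a different cost. In our counterexample for $k=1$ and large $B_2$, the selected projections are so close to $A^*$ that the voters make the same mistakes.

Those authors also found empirically that a value of $d$ that is somewhat too large does little harm. Corollary~\ref{cor:rate} gives a result in this direction. For Lipschitz $g$ with $r=3$ and $d=5$, the squared error is of order $n^{-2/5}$ up to a logarithmic factor, while the usual five-dimensional rate is $n^{-2/7}$.

\section{Discussion and extensions}
\label{sec:discussion}

We have shown that random projection with selection can do for the $1$-nearest neighbour rule what subsampling does, and can find the relevant subspace at the same time. Several questions remain. Theorem~\ref{thm:iff} does not cover values of $k$ of order $n/\log n$ or more, or a data-driven choice of $k$. It would be useful to extend Theorem~\ref{thm:rate} to non-Gaussian features and to $s>1$. Because of its fourth term, that theorem gives no rate faster than $n^{-1/2}$, which is why Corollary~\ref{cor:rate} requires $r>2s$.

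The proof of Proposition~\ref{prop:generic} does not use the fact that the candidates have Haar distribution. This suggests drawing them around a pilot estimate of $A^*$, with enough spread to keep $Q_n$ small, as a way to avoid the cost in Proposition~\ref{prop:cost}.

\section{Appendix}

We use three standard facts. The first two involve a constant $\gamma_d$ depending only on $d$.
\begin{enumerate}
\item[(F1)] In a finite set of distinct points in $\R^d$ with no distance ties, each point is among the $K$ nearest neighbours of at most $\gamma_dK$ others \citep[Corollary~11.1]{DGL96}.
\item[(F2)] Under assumption~1, $k^{-1}\sum_{j\leq k}\E|u(AX^A_{(j)})|\leq\gamma_d\,\E|u(AX)|$ for every measurable $u$ \citep[Lemma~5.3]{DGL96}.
\item[(F3)] Fix $x_1,\ldots,x_N\in\R^p$. As $A$ ranges over the projections that produce no ties, the comparisons of $\|A(x_a-x_b)\|$ with $\|A(x_a-x_c)\|$, for distinct $a,b,c$, have at most $(8eN^3)^{pd}$ joint outcomes. This is the bound of \citet{Warren68} on sign patterns, applied to at most $N^3$ quadratic polynomials in $pd$ variables.
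\end{enumerate}

Our first lemma is uniform over finite sets $\cA_0\subseteq\cA$. It therefore applies, after conditioning, to the set of candidate projections.

\begin{lemma}
\label{lem:uniform}
Suppose that assumption~1 holds, and let $\cA_0\subseteq\cA$ be finite.
\begin{enumerate}
\item[(a)] For measurable $\phi$ with $|\phi|\leq1$, and with $w=(x,y)$, let
\[
T(A,A'):=\int\phi\bigl(w,W^A_{(1)}(x),\ldots,W^A_{(k)}(x),W^{A'}_{(1)}(x)\bigr)\,dP(w).
\]
Then, with a constant depending only on $d$ and $k$,
\[
\E\max_{A,A'\in\cA_0}|T(A,A')-\E T(A,A')|+\E\max_{A\in\cA_0}|R_n^A-\E R(C_n^A)|\lesssim\epsilon_n.
\]
\item[(b)] If $p$ is fixed and $k=o(n/\log n)$, then $\E\max_{A\in\cA_0}|R_n^A-R(C_n^A)|\to0$, uniformly in $\cA_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $F_\theta$, for $\theta\in\cA_0^2$, be statistics of $N\geq2$ independent pairs from $P$. Suppose that they depend on $\theta$ only through the comparisons in (F3) and that, in the absence of ties, replacing one pair changes $F_\theta$ by at most $c$. We claim that
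\begin{equation}
\label{eq:swap}
\E\max_\theta|F_\theta-\E F_\theta|\lesssim c\,(Npd\log N)^{1/2}.
\end{equation}
By Jensen's inequality, the left-hand side is at most $\E\max_\theta|F_\theta(\mathcal{S})-F_\theta(\mathcal{S}')|$, where $\mathcal{S}$ and $\mathcal{S}'$ are independent samples. Exchange the $i$th members of the two samples according to independent random signs; this preserves their joint distribution. Given the $2N$ pairs, each difference is an odd function of the signs and changes by at most $2c$ when one sign is flipped. It is therefore centred and sub-Gaussian with variance parameter $Nc^2$ \citep{McDiarmid89}. By (F3), there are at most $\{8e(2N)^3\}^{2pd}$ distinct functions of the signs, and~\eqref{eq:swap} follows.

By (F1), we may apply~\eqref{eq:swap} to $R_n^A$ with $c=(1+2\gamma_dk)/n$. Also $|\E R_n^A-\E R(C_n^A)|\leq k/n$, since $X_n$ is among the $k$ neighbours of $X$ with probability $k/n$. This bounds the second term.

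For the first term, draw $n$ independent test pairs and let $\hat T$ be the average of the integrand over them. By Jensen's inequality, it suffices to bound $\E\max|\hat T-\E\hat T|$. Put $K:=\lceil4k+8\log n\rceil$. We may assume that $K<2n$, since otherwise $n$ is bounded in terms of $k$. Call a test point exceptional if, under $A$ or $A'$, its $K$ nearest neighbours in the pooled sample include fewer than $k$ training points. Let $F'$ be the proportion of exceptional test points, and let $F$ be $\hat T$ with their terms replaced by zero. Then $|\hat T-F|\leq F'$, so
\[
|\hat T-\E\hat T|\leq|F-\E F|+|F'-\E F'|+2\,\E F'.
\]
By (F1), both $F$ and $F'$ satisfy~\eqref{eq:swap} with $N=2n$ and $c=2(1+4\gamma_dK)/n$. By exchangeability, the number of training points among the $K$ pooled neighbours is hypergeometric with mean at least $K/2$. Hence $\E F'\leq2e^{-K/8}\leq2/n$ \citep{Hoeffding63}, which proves (a).

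(b) As in \citet{DW79}, we compare with a hold-out estimate. Let $I$ be a uniformly random subset of $\{1,\ldots,n\}$ of size $m:=\lceil(n\log n/k)^{1/2}\rceil$; for large $n$ we have $m\leq n-k$. Let $C_I^A$ be the classifier trained without the pairs in $I$, and let $\hat R_I^A$ be its error rate on those pairs. A prediction can change only if one of the $k$ neighbours is deleted. Averaging over $I$ alone, we therefore have
\[
|\E_I\hat R_I^A-R_n^A|\leq km/n,\qquad|\E_IR(C_I^A)-R(C_n^A)|\leq km/n.
\]
Given $I$ and the remaining pairs, the usual symmetrisation argument and (F3) give $\E\max_A|\hat R_I^A-R(C_I^A)|\lesssim(pd\log n/m)^{1/2}$. This bound and $km/n$ both tend to zero.
\end{proof}

\begin{lemma}
\label{lem:limits}
Let $p$ and $P$ be fixed, and suppose that assumption~1 holds. The following hold uniformly in $A\in\cA$.
\begin{enumerate}
\item[(a)] If $k$ is fixed and $\phi$ is bounded and measurable, then $\E\{\phi(W)C_n^A(X)\}\to\E\{\phi(W)q_k(\eta^A(AX))\}$. In particular, $\E R(C_n^A)\to\Psi_k(A)$.
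\item[(b)] $D_n(A)\to2V(A)$.
\item[(c)] If $k\to\infty$ and $k/n\to0$, then $\E|S_n^A(X)-\eta^A(AX)|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For bounded measurable $u$ on $\R^p$, let $u^A(z):=\E\{u(X)\mid AX=z\}$. We first show that, if $k/n\to0$, then
\begin{equation}
\label{eq:stone}
\sup_{A\in\cA}\frac1k\sum_{j=1}^k\E\bigl|u^A(AX^A_{(j)})-u^A(AX)\bigr|\to0.
\end{equation}
For $f\in L^1(\R^p)$, let $\mathcal{M}_Af(z):=\int_{\ker A}f(A^Tz+w)\,dw$. The operator $\mathcal{M}_A$ is a contraction into $L^1(\R^d)$, and rotations act continuously on $L^1(\R^p)$, so $A\mapsto\mathcal{M}_Af$ is continuous. Let $f$ be the density of $X$ and fix $\epsilon>0$. For each $A$ there is a bounded Lipschitz function $h$ such that
\[
\E|u^A(AX)-h(AX)|=\|\mathcal{M}_A(uf)-h\,\mathcal{M}_Af\|_{L^1}<\epsilon.
\]
By continuity and compactness, finitely many functions $h$ suffice for all $A$. By (F2), replacing $u^A$ by $h$ in~\eqref{eq:stone} costs at most $(1+\gamma_d)\epsilon$. Finally, $\|A(X^A_{(k)}-X)\|$ is at most the distance from $X$ to its $k$th nearest neighbour in $\R^p$, which tends to zero in probability \citep[Lemma~5.1]{DGL96}. This proves~\eqref{eq:stone}.

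Given $W$ and $AX_1,\ldots,AX_n$, the training labels are independent Bernoulli variables with means $\eta^A(AX_i)$. Coupling the labels of the $k$ neighbours with Bernoulli variables of mean $\eta^A(AX)$ and using~\eqref{eq:stone} proves (a); for its last statement, take $\phi(x,y)=1-2y$. Part (c) follows in the same way, because the conditional variance of $S_n^A(X)$ is at most $1/(4k)$. For (b), conditioning on the projected points gives
\[
D_n(A)=\E\{\eta(X)^2\}+\E\{(\eta^2)^A(AX^A_{(1)})\}-2\,\E\{\eta^A(AX)\eta^A(AX^A_{(1)})\},
\]
and we apply~\eqref{eq:stone} with $u=\eta^2$ and $u=\eta$.
\end{proof}

For fixed $p$, $P$ and $k$, and any sequence $B_2$, Lemmas~\ref{lem:uniform}(a) and~\ref{lem:limits}(a) yield
\begin{align}
\E\Psi_k(\bA_1)&\leq\E\min_{b_2}\Psi_k(\bA_{1,b_2})+o(1),\label{eq:select}\\
\E\{\phi(W)C_n^{\bA_1}(X)\}&=\E\{\phi(W)q_k(\eta^{\bA_1}(\bA_1X))\}+o(1).\label{eq:transfer}
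\end{align}
The next lemma is a quantitative version of~\eqref{eq:select}. Under assumption~3, write $\delta(A):=\|A^*(I_p-A^TA)\|_{\mathrm{F}}$.

\begin{lemma}
\label{lem:bias}
Suppose that assumption~3 holds, $p>d$ and $k=1$. Then, with a constant depending only on $d$, $s$ and $L$,
\[
\E D_n(\bA_1)\lesssim B_2^{-\frac{2s}{r(p-d)}}+n^{-2s/d}+\epsilon_n.
\]
\end{lemma}

\begin{proof}
Fix $A$ and write $X':=X^A_{(1)}$, $Z:=AX$, $Z':=AX'$ and $t:=\|Z-Z'\|$. Let $F$ and $\tilde F$ be the standard Gaussian measures of the balls in $\R^d$ of radius $t$ about $Z$ and $Z'$ respectively. Then $F$ is independent of $Z$ and is distributed as the minimum of $n$ independent uniform variables. Bounding the Gaussian density from below on the unit ball about $Z$ gives $\min(t,1)^d\lesssim F\exp\{(\|Z\|+1)^2/2\}$. Since $2s<d$, it follows that
\begin{equation}
\label{eq:Xi}
\E(\Xi^{2s})\lesssim n^{-2s/d},\qquad\text{where }\Xi:=(1+nF)(1+\|Z\|)\min(t,1).
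\end{equation}

Given all the projected points,
\begin{equation}
\label{eq:kernel}
(I_p-A^TA)(X'-X)\sim N_p\bigl(0,2(I_p-A^TA)\bigr).
\end{equation}
Now $\|A^*(X'-X)\|\leq t+\|A^*(I_p-A^TA)(X'-X)\|$, and the last term has second moment $2\delta(A)^2$. As $g$ is bounded and H\"older, \eqref{eq:Xi} gives
\begin{equation}
\label{eq:Dupper}
D_n(A)\lesssim n^{-2s/d}+\delta(A)^{2s}.
\end{equation}

\emph{Comparison of $D_n$ with the risk.} With $v:=\eta(1-\eta)$, we have
\[
\E R(C_n^A)=D_n(A)+\E v(X)+\E v(X').
\]
Regard $F$ and $\tilde F$ as functions of $(x,x')$. The pair $(X,X')$ has density $\kappa:=n(1-F)^{n-1}$ with respect to $P_X\otimes P_X$, and interchanging the arguments gives $\tilde\kappa:=n(1-\tilde F)^{n-1}$. The antisymmetric function $v(x')-v(x)$ integrates to zero against $\min(\kappa,\tilde\kappa)$. Since $|v(x')-v(x)|\leq|\eta(x')-\eta(x)|$, we obtain
\[
|\E v(X')-\E v(X)|=\bigl|\E[\{v(X')-v(X)\}(1-\tilde\kappa/\kappa)_+]\bigr|\leq\tfrac12D_n(A)+\tfrac12\E\{(1-\tilde\kappa/\kappa)_+^2\}.
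\]
Translating one ball onto the other shows that $\tilde F\leq F\exp\{t(\|Z\|+t)\}$. If $F\leq1/2$ and $t(1+\|Z\|)\leq1$, then
\[
(1-\tilde\kappa/\kappa)_+\leq\frac{n(\tilde F-F)_+}{1-F}\leq4nFt(1+\|Z\|)\leq4\Xi.
\]
If $t(1+\|Z\|)>1$, then $\Xi\geq1$. Hence $\E\{(1-\tilde\kappa/\kappa)_+^2\}\leq16\,\E(\Xi^{2s})+2^{-n}$, and
\[
\bigl|\E R(C_n^A)-2\,\E v(X)-D_n(A)\bigr|\leq\tfrac12D_n(A)+O(n^{-2s/d}).
\]
Together with Lemma~\ref{lem:uniform}(a), the definition of $\bA_1$ and~\eqref{eq:Dupper}, this gives
\begin{equation}
\label{eq:biasstep}
\E D_n(\bA_1)\lesssim\E\min_{b_2}\delta(\bA_{1,b_2})^{2s}+n^{-2s/d}+\epsilon_n.
\end{equation}

\emph{The best candidate.} By rotational invariance, take $A^*=(I_r\;\,0)$, and put $N:=r(p-d)$. The row space of $\bA_{1,1}$ is distributed as that of $(I_d\;\,\mathbf{G}_1^{-1}\mathbf{G}_2)$, where $\mathbf{G}_1\in\R^{d\times d}$ and $\mathbf{G}_2\in\R^{d\times(p-d)}$ have independent standard normal entries. Thus $\delta(\bA_{1,1})$ is at most the Frobenius norm of the first $r$ rows of $\mathbf{G}_1^{-1}\mathbf{G}_2$. Given $\mathbf{G}_1$, this norm is stochastically smaller than $\|\mathbf{G}_1^{-1}\|_{\mathrm{op}}\chi_N$, where $\chi_N^2$ is chi-squared with $N$ degrees of freedom.

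The event $\|\mathbf{G}_1-(N^{1/2}+1)I_d\|_{\mathrm{F}}\leq1$ has probability at least $c_1^N$, for some $c_1=c_1(d)>0$, and it implies that $\|\mathbf{G}_1^{-1}\|_{\mathrm{op}}\leq N^{-1/2}$. Also $\Prob(\chi_N\leq hN^{1/2})\geq\Prob(\chi_1\leq h)^N$. So there is $c_2=c_2(d)>0$ such that
\[
\Prob\{\delta(\bA_{1,1})\leq h\}\geq(c_2h)^N\qquad\text{for }0<h\leq d^{1/2}.
\]
Since $\delta\leq d^{1/2}$ always, for $u\geq1$ we have
\[
\Prob\Bigl\{\min_{b_2}\delta(\bA_{1,b_2})>uB_2^{-1/N}/c_2\Bigr\}\leq\exp(-u^N)\leq e^{-u}.
\]
Integrating this bound and substituting into~\eqref{eq:biasstep} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let $\xi^A(x):=Y^A_{(1)}(x)-\eta(X^A_{(1)}(x))$. Given the data, the votes at $x$ are independent and identically distributed. Hence
\begin{align*}
\mathbf{E}\bigl[\{\nu_n(x)-\eta(x)\}^2\bigr]&\leq\bigl\{\mathbf{E}Y^{\bA_1}_{(1)}(x)-\eta(x)\bigr\}^2+\frac1{4B_1}\\
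&\leq2\,\mathbf{E}\bigl[\{\eta(X^{\bA_1}_{(1)}(x))-\eta(x)\}^2\bigr]+2\,\mathbf{E}\{\xi^{\bA_1}(x)\xi^{\bA_2}(x)\}+\frac1{4B_1}.
\end{align*}
For fixed $A$ and $A'$, the integrals
\[
\int\{\eta(X^A_{(1)}(x))-\eta(x)\}^2\,dP_X(x)\qquad\text{and}\qquad\int\xi^A\xi^{A'}\,dP_X
\]
have the form considered in Lemma~\ref{lem:uniform}(a). The first has mean $D_n(A)$. Given all the feature vectors, the variables $Y_i-\eta(X_i)$ are independent and centred, with variance at most $1/4$. The second integral therefore has mean at most $Q_n(A,A')/4$. By Lemma~\ref{lem:uniform}(a), replacing both integrals by their means at the selected projections costs $O(\epsilon_n)$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For bounded continuous $h$ we have $V(A)\leq\E[\{\eta(X)-h(AX)\}^2]$, and the right-hand side is continuous in $A$. Approximating $g$ by such functions shows that $V(A)\to0$ as $A\to A^*$. Haar measure has full support, so
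\begin{equation}
\label{eq:minV}
\E\min_{b_2}V(\bA_{1,b_2})\to0\qquad\text{whenever }B_2\to\infty.
\end{equation}
By~\eqref{eq:Psi1}, \eqref{eq:select} and Lemma~\ref{lem:limits}(b), we deduce that $\E D_n(\bA_1)\to0$. Similarly, \eqref{eq:members} follows from~\eqref{eq:Psi1}, \eqref{eq:minV} and Lemmas~\ref{lem:uniform}(a) and~\ref{lem:limits}(a). By Proposition~\ref{prop:generic} and~\eqref{eq:excess}, it remains to prove that $\E Q_n(\bA_1,\bA_2)\to0$.

Let $t_A:=\|A(X^A_{(1)}-X)\|$. If $X^A_{(1)}=X^{A'}_{(1)}$ and $t_{A'}\leq t_A$, then $\|A'(I_p-A^TA)(X^A_{(1)}-X)\|\leq2t_A$. Therefore
\begin{equation}
\label{eq:collision}
Q_n(A,A')\leq\bar Q_n(A,A')+\bar Q_n(A',A),
\end{equation}
where $\bar Q_n(A,A'):=\Prob\{\|A'(I_p-A^TA)(X^A_{(1)}-X)\|\leq2t_A\}$. We also have, for every $\lambda>0$,
\begin{equation}
\label{eq:packing}
\E\bigl\{\min(t_A,1)^d\,\ind_{\{\|AX\|\leq\lambda\}}\bigr\}\leq(2\lambda+1)^d/n.
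\end{equation}
To see this, place an open ball at each of the $n+1$ projected points, with diameter the smaller of $1$ and the distance to its nearest neighbour. These balls are disjoint, so~\eqref{eq:packing} follows by comparing volumes and using exchangeability.

Let $\Delta(A,A'):=\|A'(I_p-A^TA)\|_{\mathrm{op}}$. This is the sine of the largest principal angle between the row spaces, so it is symmetric. Suppose that $\Delta(A,A')\geq Mn^{-1/d}$ with $M\geq1$, and note that then $M\leq n^{1/d}$. Let $u\in\ker A$ be a leading unit right singular vector of $A'(I_p-A^TA)$. Then
\[
\bar Q_n(A,A')\leq\Prob(t_A>M^{1/2}n^{-1/d})+\Prob\{|u^T(X^A_{(1)}-X)|\leq2M^{-1/2}\}.
\]
Given the training data, $X^A_{(1)}(x)$ is constant on lines parallel to $u$. By Fubini's theorem, the set of $x$ with $\|x\|\leq\lambda$ and $|u^T(X^A_{(1)}(x)-x)|\leq2M^{-1/2}$ has volume at most $4M^{-1/2}(2\lambda)^{p-1}$. Using~\eqref{eq:packing} for the first term, we find that
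\[
\bar Q_n(A,A')\leq2\,\Prob(\|X\|>\lambda)+\frac{(2\lambda+1)^d}{M^{d/2}}+\sup\Bigl\{P_X(E):\mathrm{vol}(E)\leq\frac{4(2\lambda)^{p-1}}{M^{1/2}}\Bigr\}.
\]
By absolute continuity, this is arbitrarily small, uniformly in $n$, if we choose first $\lambda$ and then $M$ large.

The row spaces form a compact manifold of dimension $d(p-d)$, in which a $\Delta$-ball of radius $h$ has Haar measure $O(h^{d(p-d)})$. By~\eqref{eq:density} and the conditional independence of $\bA_1$ and $\bA_2$,
\[
\Prob\{\Delta(\bA_1,\bA_2)<Mn^{-1/d}\}=O\bigl(B_2M^{d(p-d)}n^{-(p-d)}\bigr)\to0
\]
for each fixed $M$. Thus $\E Q_n(\bA_1,\bA_2)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Clearly (a) implies (b). Suppose that (c) holds. Along the indices with $k=1$, (a) follows from Theorem~\ref{thm:one}. Along the remaining indices $k\to\infty$. Lemma~\ref{lem:uniform}(b), followed by~\eqref{eq:excess} and Lemma~\ref{lem:limits}(c), then gives
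\[
\E R(C_n^{\bA_1})\leq\E\min_{b_2}R(C_n^{\bA_{1,b_2}})+o(1)\leq R(\CB)+2\,\E\min_{b_2}V(\bA_{1,b_2})^{1/2}+o(1).
\]
This tends to $R(\CB)$ by~\eqref{eq:minV}. The majority vote differs from $\CB$ only where at least half of the voters do, so its excess risk is at most twice their average excess risk \citep[Theorem~2]{CS17}. This proves (a).

If (c) fails, then there is a subsequence along which one of the following holds:
\begin{enumerate}
\item[1.] $B_2$ is bounded, and $k$ either is constant or tends to infinity;
\item[2.] $B_2\to\infty$ and $k\geq2$ is constant;
\item[3.] $k=1$ and $B_1$ is bounded;
\item[4.] $k=1$ and $B_2/n^{p-d}$ is bounded away from zero.
\end{enumerate}
In each case we work along this subsequence and find $P\in\mathcal{P}$, with $X\sim N_p(0,I_p)$, for which the convergence in (b) fails.

\medskip
\emph{A construction for cases 1 and 2.} Let $\eta(x)=g(e_1^Tx)$ and $\rho(A):=\|Ae_1\|$. Under Haar measure, $\rho^2\sim\mathrm{Beta}(d/2,(p-d)/2)$. For $\zeta\sim N(0,1)$, write $U_\rho g(u):=\E g(\rho u+(1-\rho^2)^{1/2}\zeta)$. Then $\eta^A(AX)$ is $U_\rho g$ evaluated at a standard normal variable whose correlation with $e_1^TX$ is $\rho=\rho(A)$. Consequently,
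\begin{equation}
\label{eq:OU}
\E\{\eta^A(AX)\mid e_1^TX=u\}=U_{\rho^2}g(u),\qquad\Psi_k(A)=\Psi_k(\rho;g):=\E\psi_k(U_\rho g(\zeta)).
\end{equation}
The function $\Psi_k(\rho;g)$ is continuous in $\rho\in[0,1]$. It is also Lipschitz in $g$ for the Gaussian $L^1$ norm, uniformly in $\rho$.

Suppose that we are given an interval $[\rho_0,\rho_1]\subseteq(0,1)$ and a function $g_0:\R\to[0,1]$ that vanishes on $(-\infty,0]$ and is at least $3/4$ on $(0,\infty)$. Let $g$ equal $1$ on $G:=[-a-\omega,-a]$, equal $0$ on $H:=[a,a+\omega]$, and equal $g_0$ elsewhere. We first take $a$ large, using $\rho_0>0$, and then take $\omega$ sufficiently small, using $\rho_1<1$. This ensures that
\begin{equation}
\label{eq:GH}
U_{\rho^2}g\leq\tfrac1{32}\text{ on }G\quad\text{and}\quad U_{\rho^2}g\geq\tfrac{23}{32}\text{ on }H\qquad\text{for all }\rho\in[\rho_0,\rho_1].
\end{equation}
We claim that the convergence in (b) fails provided that
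\begin{equation}
\label{eq:blur}
\liminf\Prob\{\rho(\bA_1)\in[\rho_0,\rho_1]\}\geq7/8.
\end{equation}

For $h:\R^p\to[0,1]$, let $\Gamma(h)$ be the $P_X$-average of $h$ over $\{e_1^Tx\in H\}$ minus its $P_X$-average over $\{e_1^Tx\in G\}$. Markov's inequality gives $2t-1\leq q_k(t)\leq2t$. If $k$ is constant, then~\eqref{eq:transfer} and~\eqref{eq:OU}--\eqref{eq:blur} imply that
\[
\liminf\E\Gamma(\nu_n)=\liminf\E\Gamma(C_n^{\bA_1})\geq\tfrac78\bigl(2\cdot\tfrac{23}{32}-1-2\cdot\tfrac1{32}\bigr)-\tfrac18>\tfrac15.
\]
If $k\to\infty$ and $B_2$ is bounded, the same bound follows from $2S_n^A-1\leq C_n^A\leq2S_n^A$ and Lemma~\ref{lem:limits}(c), summed over the $B_2$ candidates. For every $\alpha$,
\[
\nu_n(x)-\nu_n(x')\leq\ind_{\{\nu_n(x)\geq\alpha\}}+\ind_{\{\nu_n(x')<\alpha\}}.
\]
Average this over $e_1^Tx\in H$ and $e_1^Tx'\in G$. These sets have equal probability, and $\eta$ equals $0$ on the first and $1$ on the second. Thus $R(C^{\mathrm{RP}}_{n,\alpha})-R(\CB)\geq\Prob(\zeta\in G)\,\Gamma(\nu_n)$ for every $\alpha$, which proves the claim.

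\medskip
\emph{Case 1.} Suppose that $B_2\leq B$. Take $g_0=\ind_{(0,\infty)}$, and choose the interval so that $\rho(\bA_{1,1})$ falls outside it with probability at most $1/(8B)$. Then~\eqref{eq:blur} follows from~\eqref{eq:density}.

\medskip
\emph{Case 2.} We have $\psi_k(1-t)=t+(1-2t)\Prob\{\mathrm{Bin}(k,t)>k/2\}$. As $k\geq2$, this is $t+O(t^2)$ as $t\to0$, while $1/4<\psi_k(3/4)<3/4$. We may therefore fix $\theta\in(0,1)$ such that
\[
\psi_k(1-\theta/4)<\theta\,\psi_k(3/4).
\]
Let $g_m$ vanish on $(-\infty,0]$. For $u>0$, let $g_m(u)=3/4$ if the fractional part of $mu$ is less than $\theta$, and let $g_m(u)=1$ otherwise. Put $\bar g:=(1-\theta/4)\ind_{(0,\infty)}$.

As $m\to\infty$, we have $\Psi_k(1;g_m)\to\theta\psi_k(3/4)/2$. For each $\rho<1$, on the other hand, $U_\rho g_m\to U_\rho\bar g$ pointwise, so $\Psi_k(\rho;g_m)\to\Psi_k(\rho;\bar g)$. The last quantity tends to $\psi_k(1-\theta/4)/2$ as $\rho\to1$. Hence there is an $m$ for which $\rho=1$ does not minimise $\Psi_k(\cdot\,;g_m)$, and we take $g_0$ to be this function $g_m$. Nor is $\rho=0$ a minimiser: since $\E g_0(\zeta)\in[3/8,1/2]$ and $\psi_k(t)\geq\min(t,1-t)$,
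\[
\Psi_k(0;g_0)\geq3/8>\psi_k(3/4)/2\geq\Psi_k(1;g_0).
\]
By continuity, there are $[\rho_0,\rho_1]\subseteq(0,1)$ and $\epsilon>0$ such that $\Psi_k(\cdot\,;g_0)$ exceeds its minimum by at least $3\epsilon$ outside this interval. If $\omega$ is small enough, then $\Psi_k(\cdot\,;g)$ exceeds its own minimum by at least $\epsilon$ there. As $B_2\to\infty$, \eqref{eq:select} shows that $\E\Psi_k(\bA_1)\to\min_\rho\Psi_k(\rho;g)$. The probability in~\eqref{eq:blur} therefore tends to one.

\medskip
\emph{Case 3.} Suppose that $B_1\leq B$. Let $\eta(x)=3/4$ if $e_1^Tx>0$ and $\eta(x)=1/4$ otherwise. Then $q_1(\eta^A)\in[1/4,3/4]$, so~\eqref{eq:transfer} gives $\liminf\Prob\{C_n^{\bA_1}(X)\neq\CB(X)\}\geq1/4$. The votes are independent and identically distributed given the training data and $X$. By Jensen's inequality, they all differ from $\CB(X)$ with probability at least $4^{-B}-o(1)$. A unanimous vote prevails for every $\alpha\in(0,1)$, so $\E\inf_\alpha R(C^{\mathrm{RP}}_{n,\alpha})-R(\CB)\geq4^{-B}/2-o(1)$.

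\medskip
\emph{Case 4.} We choose $\eta$ so that the selected projections lie within $O(n^{-1/d})$ of $A^*:=(I_d\;\,0)$. Put $s:=1/5$ and $h(u):=\sum_aa^{-s}\cos(au)$, where $a$, and $b$ below, range over $1,2,4,\ldots$. This function is bounded and $s$-H\"older \citep{Hardy16}. It takes both signs, since it is non-zero and has mean zero over a period. Let
\[
\eta(x):=\frac12+c_0\sum_{j=1}^dh(e_j^Tx),
\]
with $c_0>0$ so small that $\eta\in[1/4,3/4]$. Assumption~3 holds with $r=d$.

If $\zeta$ and $\zeta'$ are standard normal with correlation $t$, then
\[
\sigma(t):=\Cov\{h(\zeta),h(\zeta')\}=\sum_{a,b}(ab)^{-s}e^{-(a^2+b^2)/2}\{\cosh(abt)-1\}.
\]
This is a power series in $t^2$ with non-negative coefficients and no constant term. For $t\in[0,1)$, keep only the term with $a=b$ and $1\leq a^2(1-t)<4$ to obtain
\[
\sigma(1)-\sigma(t)\geq a^{-2s}e^{-a^2}\{\cosh(a^2)-\cosh(a^2-1)\}\geq\tfrac12(1-e^{-1})^2a^{-2s}\gtrsim(1-t)^s.
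\]
Let $\tilde X$ be a conditionally independent copy of $X$ given $AX$, so that $\Cov(X,\tilde X)=\Pi:=A^TA$. Since $\sum_{l\leq d}\Pi_{jl}^2\leq\Pi_{jj}$ and $\delta(A)^2=\sum_{j\leq d}(1-\Pi_{jj})$,
\begin{align*}
V(A)&=\Var\{\eta(X)\}-\Cov\{\eta(X),\eta(\tilde X)\}=c_0^2\sum_{j=1}^d\Bigl\{\sigma(1)-\sum_{l=1}^d\sigma(\Pi_{jl})\Bigr\}\\
&\geq c_0^2\sum_{j=1}^d\{\sigma(1)-\sigma(\Pi_{jj}^{1/2})\}\gtrsim\delta(A)^{2s}.
\end{align*}
Moreover $V(A)\leq D_n(A)$, because $\eta(X^A_{(1)})$ is a function of $AX$ and the training data. Since $2s/d<1/2$, Lemma~\ref{lem:bias} now gives $\E\{\delta(\bA_1)^{2s}\}=O(n^{-2s/d})$. We may thus fix $M$ such that
\begin{equation}
\label{eq:tight}
\Prob\{\delta(\bA_1)>Mn^{-1/d}\}\leq1/200.
\end{equation}

Choose balls $H_0,H_1\subseteq\R^p$ and $c>0$ such that $\eta\geq1/2+c$ on $H_0$ and $\eta\leq1/2-c$ on $H_1$. Thus $y$ is the wrong prediction on $H_y$. For $\tau>0$, let $E_y$ be the random set of $x\in H_y$ whose nearest neighbour $(X_i,Y_i)$ under $A^*$ satisfies
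\begin{equation}
\label{eq:close}
Y_i=y,\qquad\|X_i-x\|\leq\tau,\qquad\|A^*(X_i-x)\|\leq\tau n^{-1/d}.
\end{equation}
Let $O_y$ be the event that $X\in H_y$ and~\eqref{eq:close} holds with $i=1$ and $x=X$. For each $\tau$, we have $\liminf n\Prob(O_y)>0$.

Suppose that $\delta(A)\leq Mn^{-1/d}$. On $O_y$ we have $\|A(X_1-X)\|\leq(1+M)\tau n^{-1/d}$, because $\Delta(A^*,A)\leq\delta(A)$. The standard Gaussian density is bounded, so we can fix $\tau$ so small that, given $(X,W_1)$ and on $O_y$, some other projected training point is closer to $AX$ with probability at most $1/201$. Applying this to $A^*$ and to $A$ gives
\[
m_y:=\E P_X(E_y)\geq\frac{200}{201}\,n\Prob(O_y),\qquad\E\int_{E_y}|C_n^A-y|\,dP_X\leq\frac{n\Prob(O_y)}{201}\leq\frac{m_y}{200}.
\]
For every other $A$, the last expectation is at most $m_y$. By~\eqref{eq:tight} and Lemma~\ref{lem:uniform}(a) with $A'=A^*$, we conclude that $P_X(E_y)-m_y\to0$ in probability and
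\[
\E\int_{E_y}|\nu_n-y|\,dP_X\leq\frac{m_y}{100}+o(1).
\]
Both $m_0$ and $m_1$ are bounded away from zero for large $n$. By Markov's inequality, with probability at least $1/2$ for large $n$, the set $E_y\cap\{|\nu_n-y|<1/2\}$ has $P_X$-measure at least $m_y/2$ for both values of $y$. The ensemble makes the wrong prediction throughout the set with $y=1$ if $\alpha\leq1/2$, and throughout the set with $y=0$ if $\alpha>1/2$. On this event the excess risk is at least $c\min(m_0,m_1)$ for every $\alpha$, so (b) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Proposition~\ref{prop:generic} and Lemma~\ref{lem:bias}, we need only bound $\E Q_n(\bA_1,\bA_2)$. Let
\[
J(A,A'):=\det\{A'(I_p-A^TA)A'^T\}^{1/2}.
\]
This is the product of the sines of the principal angles, so it is symmetric and at most $1$. By~\eqref{eq:kernel}, given the points projected by $A$, the vector $A'(I_p-A^TA)(X^A_{(1)}-X)$ has a density on $\R^d$ bounded by $1/J(A,A')$, provided that $J(A,A')>0$. Using~\eqref{eq:collision}, and then~\eqref{eq:packing} with $\lambda=d^{1/2}+(2\log n)^{1/2}$, for which $\Prob(\|AX\|>\lambda)\leq1/n$, we obtain
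\[
Q_n(A,A')\lesssim\frac{\E\{\min(t_A,1)^d\}}{J(A,A')}\lesssim\frac{(\log n)^{d/2}}{nJ(A,A')}.
\]

For fixed $A$, the variable $J(A,\bA_{1,1})^2$ is distributed as $\det(\mathbf{G}_2\mathbf{G}_2^T)/\det(\mathbf{G}_1\mathbf{G}_1^T+\mathbf{G}_2\mathbf{G}_2^T)$, with $\mathbf{G}_1$ and $\mathbf{G}_2$ as in the proof of Lemma~\ref{lem:bias}. This is Wilks' statistic, which is distributed as a product of independent $\mathrm{Beta}((p-d-j+1)/2,d/2)$ variables for $j=1,\ldots,d$ \citep[Section~8.4]{Anderson03}. With $m:=p-2d\geq1$, and writing $\mathrm{B}$ for the beta function,
\[
\E\{J(A,\bA_{1,1})^{-m}\}=\prod_{j=1}^d\frac{\mathrm{B}((d-j+1)/2,\,d/2)}{\mathrm{B}((p-d-j+1)/2,\,d/2)}\lesssim p^{d^2/2}.
\]
Since $p^{1/m}\leq2d+1$, Jensen's inequality and~\eqref{eq:density} give
\[
\mathbf{E}\{J(\bA_1,\bA_2)^{-1}\}\leq\bigl[\mathbf{E}\{J(\bA_1,\bA_2)^{-m}\}\bigr]^{1/m}\lesssim B_2^{1/m},
\]
and the result follows.
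\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
As $p-2d\geq\log n$, we have
\[
B_2^{1/(p-2d)}\leq2n^{r/(2s+r)}n^{d/(p-2d)}\leq2e^dn^{r/(2s+r)}.
\]
This bounds the second term in Theorem~\ref{thm:rate}. Each of the other four terms is at most $n^{-2s/(2s+r)}$. The bound on the excess risk follows from~\eqref{eq:excess} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Take $A^*=e_1^T$, and use the notation of~\eqref{eq:OU}. Suppose that $p^{-1}\log B_2$ is bounded along a subsequence. For $h\leq1/2$, the beta distribution of $\rho^2$ gives $\Prob\{\rho(\bA_{1,1})^2>1-h^2\}\lesssim p^{d/2}h^{p-d}$, with a constant depending only on $d$. By~\eqref{eq:density}, there is a fixed $h>0$ such that $\Prob\{\rho(\bA_1)^2>1-h^2\}\to0$ along the subsequence.

The quantity $\E\{(Y-\E Y)C_n^A(X)\}$ depends on $p$ and $A$ only through $\rho=\rho(A)$. By Lemma~\ref{lem:limits}(a) in dimension $d+1$, it converges, uniformly in $\rho$, to $\Var\{U_\rho g(\zeta)\}\leq\rho^2\Var\{g(\zeta)\}$. Since $\epsilon_n\to0$, Lemma~\ref{lem:uniform}(a) now gives
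\[
\limsup\E[\{\eta(X)-\E Y\}\nu_n(X)]\leq(1-h^2)\Var\{g(\zeta)\}
\]
along the subsequence. But if $\E\int(\nu_n-\eta)^2\,dP_X\to0$, then this expectation tends to $\Var\{g(\zeta)\}>0$, a contradiction.
\end{proof}

\end{document}
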